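# The complexity of passive learning in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partially observable multistage stochastic program, decisions affect neither the hidden state nor the observations. We show that, in two precise senses, such passive learning is as hard as general planning under partial observation. Our instances are linear programs that route one unit of flow. Their state dimension is part of the input, and they are solvable in polynomial time under full observation. With hidden Markov noise, $T$ stages, and total cost in $[0,1]$, it is PSPACE-complete to distinguish optimal value $0$ from optimal value at least $1-2^{-\sqrt T}$. When the noise is i.i.d. from one of $N\ge2$ known candidate distributions, with $N$ fixed, the strong exponential time hypothesis excludes additive error $\varepsilon$ in time $\mathrm{poly}(\text{size})\,\varepsilon^{-(N-1)/2+\delta}$ for any $\delta>0$. An algorithm for the same class matches this exponent. Both lower bounds extend to single-item inventory control with stage-dependent nonconvex costs.

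*Keywords:* Bayesian, computational complexity, interactive proofs, multistage, partially observable, stochastic programming

## 1. Introduction

Partially observable multistage stochastic programming, introduced by Dowson et al. [1], models an agent who learns the distribution of the uncertainty while making decisions. The cost-to-go function is convex in the physical state and concave in the belief, and a saddle-cut variant of stochastic dual dynamic programming (SDDP) [2] converges finitely. However, finite convergence does not tell us what learning costs. Complexity bounds are available for fully observable SDDP [3, 4], and one would like to know whether adding hidden states must increase the work exponentially.

There is a good reason to hope that it need not. Learning in [1] is *passive*: the belief evolves in the same way under every policy, so there is no trade-off between exploration and exploitation. The same separation defines the models of Bishop and White [5], who use it to derive structural results and specialized solution methods. It holds in inventory control with partially observed demand regimes [6]. Dropping it, as in [7], destroys convexity.

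The known lower bounds do not address passive learning. Finite-horizon partially observable Markov decision processes (POMDPs) are PSPACE-complete [8] and hard to approximate [9, 10], and hardness persists in multi-model subclasses [11, 12]. In those reductions, actions change the hidden state or the distribution of what is observed. Lower bounds for stochastic programs [13, 14] rest on high-dimensional integration or on decision-dependent probabilities. A passive model can imitate an active one by ignoring every noise path that fails to copy the agent's decisions, but the remaining paths have exponentially small probability.

This paper takes a different route. In the sum-check protocol and its extension to PSPACE [15, 16, 17], the verifier stores a short claim, which depends on the prover, and a long list of random challenges, which does not. We keep the claim in the physical state and the challenges in the belief. The physical dynamics cannot read the belief, so the agent must declare old challenges, and a random audit makes false declarations costly.

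Identically distributed noise raises a further obstacle, because the posterior forgets the order of the observations. We recover the order by letting different symbols arrive at geometrically increasing rates. Successive digits of the log-likelihood ratios then become final one at a time, and these digits serve as the challenges.

Interactive proofs were used to prove hardness of approximation for stochastic optimization by Condon et al. [18]. Condon [19] studies small-space verifiers with private coins, whose hidden memory may depend on the prover's messages, which is precisely what passive learning forbids. Enforcing honesty through expected payoffs is the idea behind rational proofs [20]. Our contribution is to run such protocols with exogenous, and even i.i.d., noise.

We work with *flow programs*, a subclass of the model in [1] whose fully observable version is solvable in polynomial time. For this class we prove that: (i) with hidden Markov noise, distinguishing value $0$ from value almost $1$ is PSPACE-complete, and an inverse-polynomial gap remains PSPACE-complete when the hidden node never changes; (ii) with a fixed number $N$ of i.i.d. candidates, the exponent of $1/\varepsilon$ is at least $(N-1)/2$ under the strong exponential time hypothesis (SETH); and (iii) this exponent is attained. The physical dimension grows in our hard instances, and we claim no lower bound for convex programs of fixed physical dimension.

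Section 2 defines flow programs, and Section 3 puts the protocols in the form we need. Sections 4 and 5 prove the two lower bounds. Section 6 gives the matching algorithm, and Section 7 transfers the lower bounds to inventory management.

## 2. Policy graphs and flow programs

**Definition 1.** A *staged policy graph* has a root and ambiguity sets $A_1,\dots,A_T$, each with at most $N$ nodes. A Markov chain moves from the root through $A_1,\dots,A_T$ with transition matrices $\Phi_1,\dots,\Phi_T$. At stage $t$, the noise $\omega_t\in\Omega$ is drawn from the probability mass function (pmf) of the current node. The agent observes the noise but not the node.

**Definition 2.** The graph has *fixed candidates* if a node index $\theta$ is drawn uniformly at the root and never changes. It has *i.i.d. candidates* if, in addition, the pmf for each $\theta$ is the same at every stage.

**Definition 3.** A *flow program* consists of a staged policy graph, finite sets $\mathcal S$ of *modes* and $\mathcal U$ of *actions*, an initial mode $s_0$, and tables $f_t(s,a,\omega)\in\mathcal S$ and $c_t(s,a,\omega)\in[0,1]$. The state $x$ is a probability vector on $\mathcal S$, initially concentrated on $s_0$. After observing $\omega$ at stage $t$, the agent chooses $u\ge0$ subject to

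$$\sum_a u_{sa}=x_s,\qquad x'_{s'}=\sum_{(s,a):\,f_t(s,a,\omega)=s'}u_{sa},\tag{1}$$

pays $\sum_{s,a}c_t(s,a,\omega)u_{sa}$, and moves to $x'$. The program is *normalized* if the total cost is at most $1$ for every sequence of actions and noises.

Flow programs satisfy assumptions (A1)–(A6) of [1] on the unit simplex. We write $\mathrm{OPT}$ for the minimum expected cost, and $L$ for the bit length of the data, with rational entries and all tables written out for every stage. Logarithms are to base 2.

Let $M_{t,\omega}=D_{t,\omega}\Phi_t^\top$, where the diagonal matrix $D_{t,\omega}$ lists the probabilities of $\omega$ at the nodes of $A_t$. This is the Bayesian update without normalization. For nonnegative vectors $w$, set $v_T=0$ and

$$v_{t-1}(s,w)=\sum_{\omega}\min_{a}\Big\{c_t(s,a,\omega)\|M_{t,\omega}w\|_1+v_t\big(f_t(s,a,\omega),M_{t,\omega}w\big)\Big\}.\tag{2}$$

**Lemma 1.** *The cost-to-go after stage $t$ at state $x$ and belief $b$ is $\sum_s x_sv_t(s,b)$. Each $v_t(s,\cdot)$ is a minimum of finitely many linear forms with coefficients in $[0,T]$. Some optimal policy is pure, meaning that it never splits the flow. The value $\mathrm{OPT}$ is computable in polynomial space.*

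*Proof.* If the cost-to-go is linear in $x'$, the minimization subject to (1) separates over $s$, and one action is optimal for each $s$. Backward induction gives the first three claims. Recursion (2) can be evaluated depth first, and all the numbers that arise have a common denominator of polynomial length. □

If the agent observes the node, there are at most $TN|\mathcal S|$ values to compute, and one cut per node represents the cost-to-go exactly. Any hardness of flow programs is therefore due to partial observability.

## 3. Recall games

Let $p$ be prime, and identify the field $\mathbb F_p$ with $\{0,\dots,p-1\}$.

**Definition 4.** A *recall game* has a finite memory set $\mathcal Q$, with an initial element and an accepting subset, and a fixed list of $\ell$ steps. Each step has one of three types.

- In a *draw*, the next coin $\xi_i$ is drawn independently and uniformly from $\mathbb F_p$ and shown to a prover. The memory is unchanged.
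- In a *move*, the prover selects an element of a finite set, and a table updates the memory using that element.
- In a *read*, a table updates the memory using an earlier coin, whose index is fixed in advance.

We write $R$ for the number of draws and $K\ge1$ for the number of reads. The *loss* is the minimum, over the prover's strategies, of the probability that the final memory is not accepting.

The mode of a flow program will hold the memory, but it is too small to hold the coins. We therefore let the prover *declare* a value at each read, and use this value in place of the coin. A *fault* occurs if some declaration is false or the final memory is not accepting.

**Lemma 2.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ be $\sigma$-fields such that $\xi_i$ is $\mathcal G_i$-measurable and is uniform given $\mathcal G_{i-1}$. If the moves and declarations made after exactly $i$ draws are $\mathcal G_i$-measurable, then $\mathbb P(\text{fault})\ge\text{loss}$. If the loss is zero, some strategy that uses only the coins never faults.*

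*Proof.* Feed the same moves to the original game. The two runs agree unless a declaration is false, so rejection in the original game implies a fault. In the original run, consider the minimum rejection probability from the current step onward, as a function of the memory and the coins drawn so far. It cannot decrease at a move, is unchanged at a read, and keeps its conditional mean at a draw. This proves the inequality. For the last claim, play optimally and declare truthfully. □

The next two lemmas restate known protocols, with attention to their memory and number of coins. The first is Shen's version [17] of Shamir's protocol [16].

**Lemma 3.** *From a quantified Boolean formula, one can construct in polynomial time a recall game whose loss is $0$ if the formula is true and at least $1/2$ otherwise.*

*Proof.* Write the formula as $\mathsf Q_1z_1\cdots\mathsf Q_nz_n\,\psi$, with $\psi$ in conjunctive normal form (CNF). We may assume that each variable occurs at most five times: replace its occurrences by new innermost existential variables, linked to it by a chain of equivalences. Define

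$$P(z)=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}\chi_l(z)\Big),\tag{3}$$

where $\chi_l=1-z_j$ for the literal $z_j$ and $\chi_l=z_j$ for its negation. Then $P$ agrees with $\psi$ on Boolean inputs and has degree at most five in each variable.

For a polynomial $G$, let $G^0$ and $G^1$ be its restrictions to $z_j=0$ and $z_j=1$. Put

$$\forall_jG=G^0G^1,\qquad \exists_jG=1-(1-G^0)(1-G^1),\qquad \mathrm{Lin}_jG=(1-z_j)G^0+z_jG^1.\tag{4}$$

Let $O_1,\dots,O_R$ be the list $\mathsf Q_1,\mathrm{Lin}_1,\mathsf Q_2,\mathrm{Lin}_1,\mathrm{Lin}_2,\dots,\mathsf Q_n,\mathrm{Lin}_1,\dots,\mathrm{Lin}_n$. Set $G_R=P$ and $G_{i-1}=O_iG_i$. Each quantifier acts on a multilinear polynomial, so all individual degrees stay at most five. The constant $G_0$ is the truth value of the formula. Choose a prime $p\in[10R,20R]$.

The memory holds a claim $v$, initially $1$. The *current value* of $z_j$ is the coin of the latest round whose operator acted on $z_j$. Round $i$, with $O_i$ acting on $z_j$, runs as follows.

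1. The prover moves a univariate polynomial $g$ of degree at most five.
2. The game checks that (4) yields $v$ when $G^0,G^1$ are replaced by $g(0),g(1)$. For $\mathrm{Lin}_j$, this uses a read of the current value of $z_j$. A failed check sets a flag.
3. The coin $\xi_i$ is drawn and read, and $v$ becomes $g(\xi_i)$.

Finally, the game evaluates (3) at the current values, using one read per literal and two accumulators. It accepts if the result is $v$ and the flag is clear. Thus $|\mathcal Q|\le2p^9$.

If the formula is true, the prover always wins by moving the restriction of $G_i$ to the variable $z_j$ at the current values of the other variables. Otherwise the initial claim differs from $G_0$. If $v$ differs from the current value of $G_{i-1}$ and the check passes, then $g$ is not that restriction. The new claim is then correct for at most five values of $\xi_i$. Hence the game accepts with probability at most $5R/p\le1/2$. □

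The second is the sum-check protocol [15], with parameters chosen so that the coins contain only $n+o(n)$ bits.

**Lemma 4.** *Fix $C$ and let $n$ be large. Let $\psi$ be a CNF formula in $n$ variables, each occurring at most $C$ times, and let $p\in(n,2n]$ be prime. In time $2^{O(n/\log n)}$ one can construct a recall game with $R=(1+o(1))n/\log n$ and $\ell=O(n)$. Its loss is $0$ if $p$ divides the number of satisfying assignments, and at least $2^{-R}$ otherwise.*

*Proof.* Put $\beta=\lfloor\log(n/\log^3n)\rfloor$, and split the variables into $R=\lceil n/\beta\rceil$ blocks of size at most $\beta$. Identify the assignments of block $i$ with a set $E_i\subseteq\mathbb F_p$. For a literal $l$ in that block, let $\chi_l(z_i)$ be a polynomial of degree less than $2^\beta$ that, on $E_i$, is the indicator that $l$ is false. Now (3) has individual degree at most $D=C\beta2^\beta=O(n/\log^2n)$, so $D\le p/2$. Its sum over $E_1\times\dots\times E_R$ is the number of satisfying assignments modulo $p$.

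Start with $v=0$. In round $i$, the prover moves a polynomial $g$ of degree at most $D$, and the game checks that $\sum_{z\in E_i}g(z)=v$. It then draws and reads $\xi_i$ and sets $v=g(\xi_i)$. The final test is as in Lemma 3, so $|\mathcal Q|\le2p^{D+4}=2^{O(n/\log n)}$.

The correct claim after round $i$ is the sum of $P(\xi_1,\dots,\xi_i,\cdot)$ over $E_{i+1}\times\dots\times E_R$. A correct claim can always be kept correct. An incorrect claim that passes the check stays incorrect with probability at least $1-D/p\ge1/2$. □

## 4. Policy graphs with hidden Markov noise

We first let the hidden node select one read to audit.

**Lemma 5.** *From a recall game, one can construct in polynomial time a normalized flow program with fixed candidates and $T=\ell+K+1$ such that $\mathrm{OPT}\ge\text{loss}/(K+1)$, and $\mathrm{OPT}=0$ if the loss is zero.*

*Proof.* Use one stage per step, an *audit stage* after each read, and a final stage. The candidates are the pairs $\theta=(r,a)\in\{0,\dots,K\}\times\mathbb F_p$.

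At a draw stage the noise is the coin. It is uniform, except that for $r\ge1$ the coin used by read $r$ equals $a$. For $r\ge1$, the audit stage after read $r$ displays $a$. At all other stages the noise is blank. The noises are independent given $\theta$, as required.

The actions are the moves and declarations, and the mode holds the memory and the latest declaration. If an audit stage displays $a$, the agent pays $1$ if that declaration differs from $a$, and in either case enters a cost-free stopped mode. If there is no display, the agent pays $1$ at the final stage unless the memory is accepting.

Because $a$ is uniform, the coins are uniform, mutually independent, and independent of $r$. A pure policy, restricted to histories without a display, is a strategy with declarations. The policy follows this strategy up to and including read $r$, and throughout if $r=0$. Its expected cost is therefore

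$$\frac1{K+1}\Big(\mathbb P(\text{rejection})+\sum_{r=1}^K\mathbb P(\text{declaration } r\text{ is false})\Big)\ge\frac{\mathbb P(\text{fault})}{K+1}.$$

Both claims follow from Lemmas 1 and 2. □

**Theorem 1.** *For normalized flow programs, it is PSPACE-complete to distinguish:*

*(i) $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/(2T)$, with fixed candidates; and*

*(ii) $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1-2^{-\sqrt T}$, with a general staged policy graph.*

*Proof.* Lemma 1 gives membership in PSPACE, and Lemmas 3 and 5 give (i).

For (ii), take a program from (i), with $T_0$ stages, and run $J=4T_0^3$ copies in sequence. Redraw $\theta$ and reset the mode for each copy. After the first payment, move permanently to a cost-free mode. The result is normalized and has $T=4T_0^4$ stages.

If one copy has value zero, so does the sequence. Otherwise, given any past without a payment, the next copy causes a payment with probability at least $1/(2T_0)$. The probability of never paying is then at most $e^{-J/(2T_0)}=e^{-\sqrt T}$. □

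SDDP trains a policy offline, so one might accept a long training time in return for a compact policy. The argument used for POMDPs in [8, 10] now rules this out as well. Recall that MA is the class of problems with polynomial-length certificates checkable in randomized polynomial time, and that PSPACE $=$ MA would collapse the polynomial hierarchy.

**Corollary 1.** *Suppose every normalized flow program with $\mathrm{OPT}=0$ has a policy of expected cost at most $1/2$ whose controls are computed from the noise history by a Boolean circuit of size polynomial in $L$. Then PSPACE $=$ MA.*

*Proof.* In Theorem 1(ii), use the circuit as the certificate. Estimate its cost by simulation, assigning cost $1$ to any path on which it returns an infeasible control. Since the program is normalized, the mean is at least $\mathrm{OPT}$, and so at least $3/4$ in the second case of the theorem. In the first case, some circuit has mean at most $1/2$. □

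In particular, unless this collapse occurs, polynomially many saddle cuts of polynomial bit length do not always yield even a $1/2$-optimal policy, however the cuts are found.

## 5. Policy graphs with i.i.d. candidates

Lemma 5 uses many candidates, whose pmfs change over time. We now fix $N=m+1\ge2$ and use i.i.d. candidates $\theta\in\{0,\dots,m\}$. The construction takes a recall game and an integer $H\ge1$. We allow irrational data for now, and round them in the proof of Theorem 2.

*Stages.* Draw $i$ becomes a *window* of $W_i=2\ell\cdot2^{R-i}$ stages. A move takes one stage, and a read takes a declaration stage followed by an audit stage. *Epoch* $i$ consists of window $i$ and the stages of the moves and reads before the next draw, so it has at most $2W_i$ stages. Epoch $0$ consists of the stages before the first window. After epoch $R$ come $H$ *test stages* and a final stage. Thus $T\le2\ell\cdot2^R+H+1$.

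*Registers.* Put $\nu=\lceil R/m\rceil$. Assign to coin $i$ the register $j(i)=\lceil i/\nu\rceil$ and the place $e(i)=(i-1)\bmod\nu$. Within a register, later coins have higher places. Let $G$ be the least power of $p$ with $G^H\ge Tp^\nu$, and put

$$q=G^H,\qquad\lambda=e^{-1/q},\qquad\rho_i=\frac1{16W_i},\qquad\tau=\frac1{4(H+1)T}.$$

The registers $Y_0,\dots,Y_m$ are sums of increments carried by the noise. They are not part of the mode.

*Noise.* Each noise consists of a symbol and an independent flag. The flag is raised with probability $1/(K+1)$ under every candidate. Table 1 defines a reference pmf $P_*$ for the symbol.

| Symbol | Type | Probability under $P_*$ | Increment |
|---|---|---|---|
| $(i,a)$, with $1\le i\le R$, $0\le a<p$ | coin $i$ | $\rho_i/p$ | $ap^{e(i)}$ to $Y_{j(i)}$ |
| $[h,z]$, with $1\le h\le H$, $0\le z<G$ | test $h$ | $\tau/G$ | $zG^{h-1}$ to $Y_0$ |
| reveal | reveal | $\tau$ | none |
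| blank | blank | the remainder | none |

Table 1: The reference distribution.

Under candidate $\theta$, the probability of a symbol that adds $y$ to $Y_\theta$ is multiplied by $\lambda^y$. The mass removed goes to a new symbol, *halt*. The reveal symbol also displays $\theta$. Consequently, a history without a halt satisfies

$$\mathbb P_\theta(\text{history})=w_\theta\,\mathbb P_*(\text{history}),\qquad w_\theta=\lambda^{Y_\theta},\tag{5}$$

where any reveal symbol on the left displays $\theta$.

**Definition 5.** A history is *regular* if:

1. the epochs contain only coin symbols and blanks;
2. for each $i\ge1$, epoch $i$ contains exactly one symbol of coin type $i$, which lies in window $i$, and none of a smaller coin type; and
3. the test stages show test types $1,\dots,H$ in order, and the final stage shows a reveal.

On a regular history all registers are less than $q$, so $w_\theta\ge1/e$. Define $\xi_i$ to be the base-$p$ digit in place $e(i)$ of the final value of $Y_{j(i)}$.

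**Lemma 6.** *Under $P_*$, a history is regular with probability $\mu\ge\frac12\,64^{-R}\tau^{H+1}$. Condition on any regular sequence of types. Then $\xi_i$ is the digit in place $e(i)$ of $Y_{j(i)}$ at the end of window $i$, and it is uniform given the symbols through epoch $i-1$. Moreover, $Y_0$ is uniform on $\{0,\dots,q-1\}$ and independent of the symbols in the epochs.*

*Proof.* We have $\sum_{i'\le i}\rho_{i'}\le2\rho_i$, and the test and reveal symbols have total probability $1/(4T)$. Hence epoch $i\ge1$ meets its conditions with probability at least

$$W_i\rho_i\Big(1-2W_i\Big(2\rho_i+\frac1{4T}\Big)\Big)\ge\frac1{16}\Big(1-\frac14-\frac12\Big)=\frac1{64}.$$

Epoch $0$ meets its condition with probability at least $3/4$, and the last $H+1$ stages do so with probability $\tau^{H+1}$. These events are independent.

Given the types, the values $a$ and $z$ in the symbols are independent and uniform. Let $S_i$ be the sum of the values of coin type $i$, and let $Y^{<}$ be the total increment to $Y_{j(i)}$ from smaller coin types. Larger types add multiples of $p^{e(i)+1}$, so

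$$\xi_i=\big(S_i+\lfloor Y^{<}/p^{e(i)}\rfloor\big)\bmod p.$$

By regularity, $Y^{<}$ is final by the end of epoch $i-1$. The sum $S_i$ then receives exactly one more uniform term, in window $i$. This proves the claims about $\xi_i$. Finally, the test values are the base-$G$ digits of $Y_0$. □

*Modes and costs.* The mode monitors regularity, which takes one bit and an absorbing mode because the tables depend on the stage. Irregular histories cost nothing. The mode also runs the game with declarations. At the first audit stage whose flag is raised, it abandons the game and stores the index of that read and the declared value.

Suppose the audited read concerns coin $i$, and put $j=j(i)$. During the test stages, the mode records whether the digit of $Y_0$ in place $e(i)$ equals the declared value. This digit appears in a single test symbol, because $G$ is a power of $p$. At the last test stage, the agent selects one of three options, which is settled when $\theta$ is revealed:

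- guess $0$, and pay $1$ if $\theta=j$;
- guess $j$, and pay $1$ if $\theta=0$; or
- abstain, and pay $\lambda/(1+\lambda)$ if $\theta\in\{0,j\}$.

Abstention is available only if the digit matched; otherwise that action is treated as guessing $0$. This is a hypothesis test with a reject option [21].

If no read is audited, the agent pays a fine $\varphi\in\{0,1\}$ at the final stage unless the memory is accepting. We obtain two normalized programs, with values $\mathrm{OPT}_0$ and $\mathrm{OPT}_1$. Each has $O(p(|\mathcal Q|+K))$ modes and $O(Rp+HG+N)$ noise values.

**Lemma 7.** *If the loss is zero, then $\mathrm{OPT}_1=\mathrm{OPT}_0$. In general,*

$$\mathrm{OPT}_1-\mathrm{OPT}_0\ge\frac{\mu\cdot\text{loss}}{23N(K+1)q^2}.\tag{6}$$

*Proof.* Let $\mathbb E$ denote expectation under $P_*$ conditional on regularity. By (5), the expected cost of a pure policy is $(\mu/N)\,\mathbb E\big[\sum_\theta w_\theta\,\mathrm{cost}_\theta\big]$, where $\mathrm{cost}_\theta$ is the payment if the final symbol displays $\theta$.

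After an audit, the three options have weighted costs $w_j$, $w_0$, and $\lambda(w_0+w_j)/(1+\lambda)$. If $Y_0\ne Y_j$, the smaller weight is at most $\lambda$ times the larger, so abstaining costs at least $\min\{w_0,w_j\}$. If $Y_0=Y_j$, abstaining saves $\kappa w_j$, where

$$\kappa=\frac{1-\lambda}{1+\lambda}=\tanh\frac1{2q}\ge\frac1{3q}.$$

In that case abstention is available exactly when the declaration was true. The best available option therefore has weighted cost

$$\Big(\min\{w_0,w_j\}-\kappa w_j\mathbf 1_{Y_0=Y_j}\Big)+\kappa w_j\mathbf 1_{Y_0=Y_j}\mathbf 1_{\text{declaration false}}.\tag{7}$$

The term in parentheses does not depend on the policy. By Lemma 6, the event $Y_0=Y_j$ has probability $1/q$ given the noise in the epochs.

Read $r$ is audited with probability $\alpha_r=\frac1{K+1}(\frac K{K+1})^{r-1}$, and no read is audited with probability $\alpha_0=(\frac K{K+1})^K$. All these probabilities are at least $1/(e(K+1))$. Consider the strategy that the policy follows when no flag at an audit stage is raised. The policy agrees with it until an audit occurs. By (7), the expected cost is at least

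$$B+\frac\mu N\,\mathbb E\Big[\sum_{r=1}^K\alpha_r\frac{\kappa w_{j_r}}q\mathbf 1_{\text{declaration }r\text{ false}}+\alpha_0\,\varphi\,\mathbf 1_{\text{rejection}}\sum_\theta w_\theta\Big],\tag{8}$$

with equality if the best option is always selected. Here $j_r$ is the register of the coin used by read $r$, the events refer to the strategy just defined, and $B$ depends on neither the policy nor $\varphi$.

By Lemma 6, on every regular history the agent knows $\xi_i$ at the end of window $i$. Truthful declarations give $\mathrm{OPT}_0=B$. If the loss is zero, the strategy without faults gives $\mathrm{OPT}_1=B$.

For $\varphi=1$, the bracket in (8) is at least $\mathbf 1_{\text{fault}}/(3e^2(K+1)q^2)$. Let $\mathcal G_i$ be generated by the whole sequence of types, the flags outside audit stages, and the symbols through epoch $i$. Lemma 6 verifies the hypotheses of Lemma 2, so a fault has probability at least the loss. Since $3e^2<23$, we obtain (6). □

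SETH states that for each $\eta>0$ there is a $k$ for which $k$-SAT in $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. The weaker exponential time hypothesis (ETH) states that for some $\eta>0$, 3-SAT cannot be solved in time $O(2^{\eta n})$ [22]. Algorithms are deterministic throughout.

**Theorem 2.** *Consider computing $\mathrm{OPT}$ to additive error $\varepsilon$ for normalized flow programs with i.i.d. candidates.*

*(i) Fix $N\ge2$, $0<\delta<(N-1)/2$, and $A>0$. Under SETH, no algorithm for $N$ candidates runs in time $O(L^A\varepsilon^{-(N-1)/2+\delta})$.*

*(ii) Under ETH, if $N$ is part of the input, no algorithm runs in time polynomial in $L$ and $1/\varepsilon$.*

*Proof.* Fix $k$ and $\eta>0$. The sparsification lemma [23] rewrites a $k$-CNF formula, in time $2^{\eta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\eta n}$ formulas in $k$-CNF with $O(n)$ clauses each. Branch on the $\lceil\eta n\rceil$ most frequent variables of each, and keep them as dummy variables. It remains to decide $O(2^{2\eta n})$ formulas in which every variable occurs at most $C$ times, where $C$ depends only on $k$ and $\eta$.

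The product of the primes in $(n,2n]$ is $e^{(1+o(1))n}$, which exceeds $2^n$ for large $n$. Hence such a formula is satisfiable if and only if one of these primes does not divide its number of satisfying assignments. For each prime, apply Lemma 4 and then the construction above with $H=\lceil\sqrt{\log n}\rceil$. The parameters satisfy

$$T=2^{O(n/\log n)},\qquad q\le Tp^{\nu+H}=2^{n/m+o(n)},\qquad G=q^{1/H}=2^{o(n)},\qquad\mu\ge2^{-O(n/\sqrt{\log n})}.$$

By Lemma 7, $\mathrm{OPT}_1-\mathrm{OPT}_0$ is zero if $p$ divides the count. Otherwise it is at least an explicitly computable number $\Delta\ge2^{-2n/m-o(n)}$.

Round the data to $O(n)$ bits, changing each pmf by at most $\Delta/(100T)$ in total variation and the abstention cost by at most $\Delta/100$. The cost of every policy changes by at most $\Delta/50$. The rounded programs have size $L=2^{o(n)}$ and can be written down in time $2^{o(n)}$. Approximating both values with $\varepsilon=\Delta/10$ distinguishes the two cases.

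An algorithm as in (i) thus solves $k$-SAT in time $2^{(2\eta+1-2\delta/m)n+o(n)}$. Taking $\eta=\delta/(2m)$ contradicts SETH, since the saving does not depend on $k$. An algorithm with running time $O((L/\varepsilon)^A)$ for all $N$ solves 3-SAT in time $2^{(2\eta+2A/m)n+o(n)}$ for every $\eta$ and $m$, which contradicts ETH. □

## 6. Solution method

We now show that the exponent in Theorem 2 is the right one. It is the classical exponent for approximating a convex body in $\mathbb R^N$ [24], and Arya et al. [25] nearly attain it when computing approximate Minkowski sums. For completeness, we give a direct algorithm. It tabulates a smooth conjugate of the cost-to-go function instead of the function itself.

Call a number in $[y-\delta,y]$ a *$\delta$-estimate* of $y$. Identify a belief with its first $m=N-1$ coordinates, which lie in $\mathcal B=\{b\in\mathbb R^m_+:\sum_ib_i\le1\}$.

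**Lemma 8.** *Let $g$ be continuous and concave on $\mathcal B$ or on a box in $\mathbb R^m$, with $\max g-\min g\le\Lambda$. Suppose an oracle returns $\delta$-estimates of $g$, where $\delta>0$. For any integer $k\ge8$, a $(1-4/k)^{-m}\delta$-estimate of $\max g$ can be found with $O(k\log(2+\Lambda k/\delta))^m$ calls. The same holds for minimizing a convex function.*

*Proof.* First let $m=1$, and let $z^*$ be a maximizer, with value $g^*$. Query $k+1$ equally spaced points of the current interval $I$, including its endpoints. Let $\hat z$ have the largest estimate $\hat g$. Replace $I$ by a subinterval of half the length that contains every point of $I$ within $|I|/4$ of $\hat z$. Repeat, and return the largest estimate seen.

Suppose some step discards $z^*$. Then $|z^*-\hat z|>|I|/4$, so some queried point has the form $(1-\sigma)z^*+\sigma\hat z$ with $0\le\sigma\le4/k$. Concavity gives

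$$\hat g\ge g^*-\tfrac4k(g^*-\hat g)-\delta,$$

so $g^*-\hat g\le\delta/(1-4/k)$.

Suppose instead that $z^*$ survives $J$ halvings, where $2^{1-J}\Lambda\le4\delta/k$. Apply concavity between $z^*$ and the farther endpoint of the original interval. Some endpoint of the last interval has value at least $g^*-2^{1-J}\Lambda$, and querying it gives error at most $(1+4/k)\delta\le\delta/(1-4/k)$.

For $m>1$, apply this procedure to the maximum over the last $m-1$ coordinates. That function is concave in the first coordinate and can be estimated recursively. For convex minimization, note that if $\hat y$ is a $\delta$-estimate of $y$, then $-\hat y-\delta$ is a $\delta$-estimate of $-y$. □

**Theorem 3.** *Fix $N\ge2$. For $0<\varepsilon<1/2$, the value of any flow program with at most $N$ nodes per stage can be computed to additive error $\varepsilon$ in time $L^{O(N)}\varepsilon^{-(N-1)/2}\log^{O(N)}(1/\varepsilon)$.*

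*Proof.* Pad the graph so that every stage has $N$ nodes. For each $t$ and $s$, define

$$F_{t,s}(z)=\max_{b\in\mathcal B}\big\{v_t(s,b)-\tfrac12\|b\|_2^2+z^\top b\big\}.\tag{9}$$

This is the conjugate of a 1-strongly convex function, so it is convex with a 1-Lipschitz gradient [26, Proposition 12.60]. By Lemma 1, $v_t(s,\cdot)$ has a supergradient $y\in[-T,T]^m$ at each $b$, and $b$ attains the maximum in (9) for $z=b-y$. Therefore, with $Z=[-T-1,T+1]^m$,

$$v_t(s,b)=\tfrac12\|b\|_2^2+\min_{z\in Z}\big\{F_{t,s}(z)-z^\top b\big\}.\tag{10}$$

Put $\eta=\varepsilon/(6T)$, $k=16mT$, and $\gamma=(1-4/k)^{-m}$. Cover $Z$ with a grid of spacing $h=1/\lceil\sqrt{m/\eta}\rceil$. Multilinear interpolation at $z$ averages over grid points with mean $z$ and mean squared distance at most $mh^2/4$ from $z$. It thus overestimates $F_{t,s}(z)$ by an amount in $[0,\eta]$.

Work backward from $v_T=0$, with $\delta_T=\eta$. Suppose we can compute $\delta_t$-estimates of $v_t$ at all beliefs.

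1. Recursion (2) gives $\delta_t$-estimates of $v_{t-1}$, because $v_t$ is positively homogeneous and the weights $\|M_{t,\omega}w\|_1$ sum to one at a belief $w$.
2. Apply Lemma 8 to (9) at each grid point, round down to a multiple of $\eta$, and store the result.
3. Interpolating this table and subtracting $\eta$ gives $(\gamma\delta_t+2\eta)$-estimates of $F_{t-1,s}$ on $Z$.
4. Applying Lemma 8 to (10) now gives $\delta_{t-1}$-estimates of $v_{t-1}$ from the table alone, where $\delta_{t-1}=\gamma(\gamma\delta_t+2\eta)$.

Since $\gamma^{2T}\le(1-8mT/k)^{-1}=2$, we have $\delta_0\le2(2T+1)\eta\le\varepsilon$.

There are $T|\mathcal S|$ tables, each with $O(T/h)^m=T^{O(m)}\varepsilon^{-m/2}$ entries. An entry requires two nested uses of Lemma 8, with $\Lambda$ polynomial in $T$, and hence $(L\log(1/\varepsilon))^{O(N)}$ operations. Because the stored entries are rounded, all numbers have length polynomial in $L$ and $\log(1/\varepsilon)$. □

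**Remark 1.** *The proof is unchanged if $M_{t,\omega}$ depends on the mode and the stage costs depend on the hidden node. By storing the last action in the mode, it then covers all finite-horizon POMDPs with $N$ hidden states and stage costs in $[0,1]$. Under SETH, passively observing i.i.d. samples therefore has the same exponent as controlling both the hidden state and the observations.*

## 7. Inventory management example

The continuous state of a flow program can be replaced by one integer state variable. Consider a single item with stock $x\in\{0,\dots,X\}$. At stage $t$, the agent observes demand $d_t$ and then orders $u\in\{0,\dots,X\}$ so that $x'=x+u-d_t\in\{0,\dots,X\}$. The cost is $o_t(u)+h_t(x')$, where the ordering and holding costs are tables with entries in $[0,1]$. Demand is generated by a staged policy graph and is never censored. This resembles the example in [1], with linear costs replaced by tables. If the node is observed, dynamic programming solves it in polynomial time.

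**Corollary 2.** *The lower bounds of Theorems 1 and 2 hold for this inventory problem, with the same classes of policy graphs and under the same hypotheses.*

*Proof.* Take a normalized flow program, number its modes and noises from $0$, and let $B=\max\{|\mathcal S|,|\Omega|,2\}$ and $X=3B^3$. Represent noise $\omega$ by demand $B^3+\omega$. Represent mode $s$ after stage $t$ by stock $sB^{e_t}$, where $e_t=1$ for even $t$ and $e_t=2$ for odd $t$. The order that leads from $s$ to $s'$ under $\omega$ is

$$u=B^3+\omega+s'B^{e_t}-sB^{e_{t-1}}\in\{0,\dots,X\}.$$

Successive reductions modulo $B$ recover $(s,\omega,s')$ from $u$. Let $o_t(u)$ be the least cost of an action that makes this transition, or $1$ if $u$ represents no available transition. Let $h_t$ be $0$ at stocks that represent modes and $1$ elsewhere.

Every pure flow policy gives an inventory policy of the same cost. Conversely, an inventory policy pays at least $1$ when it first departs from the representation, while a flow policy that copies it until then pays at most $1$ in total. The optimal values are equal, and the size grows polynomially. □

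Two cases remain open here. The first is whether inverse-polynomial accuracy is PSPACE-hard for i.i.d. candidates; the windows of Section 5 double in total length with each coin, so that construction does not settle it. The second is convex programs with a fixed number of physical state variables, since our lower bounds use either a growing physical dimension or nonconvex costs.
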